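# An Explicit Solution to Barrier Model Predictive Control as an Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Model Predictive Control (MPC) with quadratic cost has an explicit solution built from affine laws, one for each linearly independent set of constraints. Its log-barrier relaxation, used as a smooth expert in imitation learning, is defined only implicitly. We show that it has an explicit solution too. Place the affine laws on a diagonal, and couple sets that differ in one constraint by $\sqrt\eta$ times a unit normal, where $\eta$ is the barrier weight. This gives one symmetric matrix for each input coordinate. These matrices commute, and at every strictly feasible state, barrier MPC is their only strictly feasible joint eigenvalue.

We deduce a spectral formula for the Hessian of the controller and bounds on its derivatives of every order. In the norm of the cost, the Hessian is at most $2L^2/\Gamma$, where $L$ is the largest gain of an affine law and $\Gamma$ is a spectral gap. The constant $2$ is sharp. The matrices can be exponentially large, but for generic constraint bounds and under two non-decoupling conditions, their size is minimal. In that setting, the exact barrier policy on any open set of states determines the gain of every piece of the explicit policy.

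## 1 Introduction

For a linear system with quadratic cost and polyhedral constraints, the MPC law is piecewise affine. Each piece solves an equality-constrained problem and has a closed form [2]. Barrier MPC [3] moves the constraints into the cost through a logarithmic barrier of weight $\eta$. The resulting law $u^\eta$ is smooth, which is useful both for differentiating through a controller [17] and for imitating one [4].

Pfrommer et al. [1] found a link between the two controllers. The Jacobian of $u^\eta$ is a convex combination of the gains $K_\sigma$ of the affine laws, with weights given by determinants. The sum runs over all linearly independent sets $\sigma$ of constraints, including those that are never active. They use this identity to bound the Hessian of $u^\eta$.

Their identity concerns only the derivative, and its weights depend on the unknown $u^\eta$. We ask whether *the barrier controller itself can be written explicitly in terms of the affine laws*.

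**Our Contributions.** Let $S$ be the family of linearly independent sets of constraints. Our main result (Theorem 4.5) expresses $u^\eta(x)$ as a joint eigenvalue of commuting symmetric matrices indexed by $S$. The matrices are sparse, affine in $x$, and given in closed form. State constraints and degenerate active sets are allowed, and only strict feasibility is assumed. The weights of [1] turn out to be the squared entries of the eigenvector.

We then use the other joint eigenvalues to control smoothness. Let $\Gamma$ be the distance from $u^\eta$ to the nearest of them, and let $L=\max_{\sigma\in S}\|K_\sigma\|$, both in the norm of the cost. Theorem 4.7 gives an exact formula for the Hessian and bounds the $k$th derivative by
$$\frac{(2k-2)!}{(k-1)!}\,\frac{L^k}{\Gamma^{k-1}}.$$
In coordinates where the cost is isotropic, the case $k=2$ strengthens the main bound of [1] and removes its separate condition-number factor. On compact sets of states where the active constraints are independent, it gives an error-to-smoothness tradeoff of optimal order in every direction (Corollary 4.9).

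Finally, we show that every affine law is needed. For almost every choice of constraint bounds, and under two non-decoupling conditions, the policy is an algebraic function of degree exactly $|S|$ (Theorem 4.11). Noiseless demonstrations near the origin then reveal the gains of all pieces of the explicit policy (Corollary 4.12).

The closest earlier results concern log-barriers without a quadratic cost. Varchenko located their critical points in the bounded chambers of a hyperplane arrangement [5]. He also attached orthogonal vectors to these points and constructed commuting operators, rational in the offsets, that have those vectors as eigenvectors [6, 7]. Kummer and Vinzant [8] gave a definite determinantal representation for the variety that describes analytic centers. We take from this literature the idea of treating all chambers at once, which also underlies [9]. Aomoto [11] studied integrals with a Gaussian factor over arrangements in general position, and the degree of the central curve of a generic quadratic program is studied in [10]. In control, Fotiou et al. [12] reduce parametric programs to eigenvalue problems through Gröbner bases. To our knowledge, the representation below, with the explicit MPC laws on its diagonal, is new.

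## 2 Problem Setup and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_y^k$ for the $k$th derivative in $x$ along $y$. A subscript $\sigma\subseteq[m]$ selects the rows indexed by $\sigma$.

Consider the system $x_{t+1}=Ax_t+Bu_t$ over a horizon $T$, with positive definite stage costs $Q_t,R_t$ and linear inequality constraints on each $x_t$ and each $u_t$. Given the initial state $x\in\mathbb R^{d_x}$, MPC chooses the input sequence $u\in\mathbb R^n$, where $n=Td_u$, by solving
$$\text{minimize}\quad\tfrac12u^\top Hu-x^\top Fu\qquad\text{subject to}\quad Gu\le w+Px.\tag{2.1}$$
We denote the solution by $u^\star(x)$.

We change variables from $u$ to $H^{1/2}u$ and **take $H=I$ throughout**. Distances between input sequences are therefore measured in the norm of the cost. Each coordinate of the applied input has the form $\ell^\top u$ for some $\ell\in\mathbb R^n$.

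A zero row of $G$ does not constrain $u$, so we assume that the rows $g_1^\top,\dots,g_m^\top$ are nonzero, with $m\ge1$. Set $b=w+Px$, and let $\phi(u)=b-Gu$ be the vector of residuals. A point $u$ is *strictly feasible* if $\phi(u)>0$. The states that admit such a point form an open convex set $\mathcal X^\circ$.

### 2.1 Barrier MPC

For $\eta>0$ and $x\in\mathcal X^\circ$, define
$$u^\eta(x)=\arg\min_u\ \tfrac12\|u-v\|^2-\eta\sum_{i=1}^m\log\phi_i(u),\qquad v=F^\top x-\eta d.\tag{2.2}$$
We allow either $d=0$ or the recentering vector $d=-\sum_ig_i/w_i$ of [1], for which $w>0$. The two choices agree for symmetric constraints. By the implicit function theorem, $u^\eta$ is real analytic on $\mathcal X^\circ$.

### 2.2 The Affine Laws

Let $S$ consist of the sets $\sigma\subseteq[m]$, including $\emptyset$, for which $G_\sigma$ has independent rows. For $\sigma\in S$, put
$$M_\sigma=G_\sigma G_\sigma^\top,\qquad G_\sigma^\dagger=G_\sigma^\top M_\sigma^{-1},\qquad\Pi_\sigma=I-G_\sigma^\dagger G_\sigma,$$
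with $\det M_\emptyset=1$. The *affine law* of $\sigma$ is the projection of $v$ onto $\{G_\sigma u=b_\sigma\}$:
$$u_\sigma(x)=\Pi_\sigma v+G_\sigma^\dagger b_\sigma,\qquad\text{with gain}\quad K_\sigma=\Pi_\sigma F^\top+G_\sigma^\dagger P_\sigma.\tag{2.3}$$
When $d=0$, every piece of $u^\star$ is one of these laws [2]. Recentering adds the constant $-\eta\Pi_\sigma d$ to each law. As in [1], we set $L=\max_{\sigma\in S}\|K_\sigma\|$.

We will use three standard identities from Gram–Schmidt orthogonalization.

**Fact 2.1.** *Let $\tau=\sigma\cup\{j\}\in S$ with $j\notin\sigma$, and let $\bar g=\Pi_\sigma g_j$. Then:*

1. *$\det M_\tau=\|\bar g\|^2\det M_\sigma$.*
2. *The column of $G_\tau^\dagger$ indexed by $j$ is $\bar g/\|\bar g\|^2$.*
3. *$u_\tau-u_\sigma=\phi_j(u_\sigma)\,\bar g/\|\bar g\|^2$.*

We call such sets *adjacent* and write $\sigma\sim\tau$. Their unit normal is $a_{\sigma\tau}=a_{\tau\sigma}=\bar g/\|\bar g\|$.

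## 3 Motivating the Construction: A Saturated Controller

**Example 3.1.** Minimizing $\frac12(u+2x)^2$ subject to $|u|\le1$ gives the saturated controller of [1, Example 3.14]. It is the median of the three laws $-1$, $-2x$ and $1$. The barrier controller is the root in $(-1,1)$ of $(u+2x)(u^2-1)-2\eta u$. This cubic is the characteristic polynomial of
$$\begin{bmatrix}-1&\sqrt\eta&0\\ \sqrt\eta&-2x&-\sqrt\eta\\0&-\sqrt\eta&1\end{bmatrix}.$$
Thus explicit MPC is the median diagonal entry, and barrier MPC is the median eigenvalue.

For $n=1$, this is the classical secular equation of an arrowhead matrix [13]. In higher dimension we need $n$ matrices with a common eigenvector, even though the constraint normals may be oblique and linearly dependent. We construct them next.

## 4 Our Approach: Barrier MPC as a Joint Eigenvalue

**Definition 4.1.** For $\ell\in\mathbb R^n$, let $U_\ell(x)$ be the symmetric matrix indexed by $S$ with entries
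$$U_\ell(x)_{\sigma\tau}=\begin{cases}\ell^\top u_\sigma(x)&\text{if }\tau=\sigma,\\-\sqrt\eta\;\ell^\top a_{\sigma\tau}&\text{if }\tau\sim\sigma,\\0&\text{otherwise.}\end{cases}$$
A point $u\in\mathbb R^n$ is a *joint eigenvalue*, with eigenvector $\psi\ne0$, if $U_\ell\psi=(\ell^\top u)\psi$ for every $\ell$.

Each row has at most $m+1$ nonzero entries. The state enters only through $(v,b)$, which we treat as free parameters in the proofs.

### 4.1 Eigenvectors from Stationary Points

Call $u$ *stationary* if none of its residuals vanishes and
$$u=v-\eta\sum_{i=1}^mg_i/\phi_i(u).\tag{4.1}$$
This is the optimality condition of (2.2), with residuals of either sign allowed. For a stationary point, define
$$z_i=\frac{\sqrt\eta}{\phi_i(u)},\qquad\psi_\sigma(u)=\sqrt{\det M_\sigma}\,\prod_{i\in\sigma}z_i.$$
Our first lemma follows by splitting $u-u_\sigma$ into two orthogonal components. One accounts for adding a constraint to $\sigma$, and the other for removing one.

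**Lemma 4.2.** *Every stationary point $u$ is a joint eigenvalue with eigenvector $\psi(u)$.*

*Proof.* Fix $\sigma\in S$. By (2.3), we have $u-u_\sigma=\Pi_\sigma(u-v)-G_\sigma^\dagger\phi_\sigma(u)$. Substituting (4.1) and Fact 2.1(2) gives
$$u-u_\sigma=-\sqrt\eta\sum_{j\notin\sigma}z_j\Pi_\sigma g_j-\sqrt\eta\sum_{i\in\sigma}\frac{\Pi_{\sigma\setminus i}\,g_i}{z_i\|\Pi_{\sigma\setminus i}\,g_i\|^2}.$$
The terms with $\sigma\cup j\notin S$ vanish, since $\Pi_\sigma g_j=0$ for them. For the other terms, Fact 2.1(1) gives
$$\frac{\psi_{\sigma\cup j}}{\psi_\sigma}=z_j\|\Pi_\sigma g_j\|,\qquad\frac{\psi_{\sigma\setminus i}}{\psi_\sigma}=\frac1{z_i\|\Pi_{\sigma\setminus i}\,g_i\|}.$$
Multiplying by $\psi_\sigma$, we obtain
$$\psi_\sigma u=\psi_\sigma u_\sigma-\sqrt\eta\sum_{\tau\sim\sigma}\psi_\tau a_{\sigma\tau}.\tag{4.2}$$
The inner product of (4.2) with $\ell$ is row $\sigma$ of the eigenvalue equation. ∎

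**Lemma 4.3.** *If $u\ne u'$ are stationary, then $\psi(u)\perp\psi(u')$. Moreover, writing $z'$ for the vector associated with $u'$,*
$$u-u'=-\sum_{i=1}^mz_iz_i'\,g_ig_i^\top(u-u').\tag{4.3}$$

*Proof.* For $\ell=u-u'$, the two vectors are eigenvectors of the symmetric matrix $U_\ell$ with different eigenvalues, so they are orthogonal. To obtain (4.3), subtract the two copies of (4.1) and use $\phi_i(u')-\phi_i(u)=g_i^\top(u-u')$. ∎

### 4.2 Main Result: Explicit Solution for Barrier MPC

To show that these eigenvectors form a basis, we count them. The hyperplanes $\{\phi_i=0\}$ cut $\mathbb R^n$ into open *chambers*. Call $b$ *generic* if $G_\rho u=b_\rho$ has no solution for any $\rho\notin S$. This excludes finitely many proper subspaces of $\mathbb R^m$.

**Fact 4.4** (Zaslavsky [15]). *The number of chambers of a real affine arrangement is the sum, over its nonempty intersections, of the absolute values of the Möbius function.*

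For generic $b$, the nonempty intersections correspond bijectively to $S$, and every lower interval is Boolean. Each Möbius value is then $\pm1$, so there are exactly $|S|$ chambers.

**Theorem 4.5.** *For every $\eta>0$ and every $(v,b)$, the following hold.*

1. *The matrices $U_\ell$, for $\ell\in\mathbb R^n$, commute. They therefore have $|S|$ joint eigenvalues, counted with multiplicity.*
2. *If a strictly feasible point exists, then exactly one joint eigenvalue is strictly feasible. It is simple and equals $u^\eta$. Its unit eigenvector is $(\sqrt{p_\sigma})_{\sigma\in S}$, where*
$$p_\sigma\ \propto\ \det M_\sigma\prod_{i\in\sigma}\frac{\eta}{\phi_i(u^\eta)^2},\qquad\sum_{\sigma\in S}p_\sigma=1.$$
3. *If $b$ is generic, each chamber contains exactly one joint eigenvalue. It minimizes $\frac12\|u-v\|^2-\eta\sum_i\log|\phi_i(u)|$ over that chamber.*

*Proof.* First let $b$ be generic. The function in part 3 is strictly convex on each chamber, and it tends to $+\infty$ at the boundary and at infinity. Hence each chamber contains exactly one stationary point. By Lemmas 4.2 and 4.3 and Fact 4.4, these points give $|S|$ nonzero orthogonal joint eigenvectors. These form a basis in which every $U_\ell$ is diagonal, which proves all three parts for generic $b$.

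For arbitrary $b$, take a sequence of generic vectors converging to $b$. Along a subsequence, their orthonormal joint eigenbases converge to an orthonormal joint eigenbasis for $b$. This proves part 1.

Suppose that $b$ admits a strictly feasible point. At each step of the sequence, at least $|S|-1$ of the joint eigenvalues violate a constraint, so their limits are not strictly feasible. By Lemma 4.2, $u^\eta$ is a joint eigenvalue with the stated eigenvector. It must be the remaining one. ∎

The numbers $p_\sigma$ are the normalized weights $h_\sigma$ of [1, Lemma 4.6]. The subsequence argument also shows that the joint spectrum, as a multiset, is continuous in $(v,b,\eta)$ for $\eta\ge0$.

We next locate the spectrum by applying the usual barrier error estimate in every chamber.

**Lemma 4.6.** *There is a bijection from the joint eigenvalues to the points $(u_\sigma)_{\sigma\in S}$ that moves each by at most $\sqrt{m\eta}$. If a strictly feasible point exists, the bijection can be chosen to send $u^\eta$ to the projection of $v$ onto $\{Gu\le b\}$, and*
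$$\sum_{\sigma\in S}p_\sigma\|u_\sigma-u^\eta\|^2\le m\eta.\tag{4.4}$$

*Proof.* Let $b$ be generic. Let $u$ be the stationary point of a chamber, and let $\bar u$ be the projection of $v$ onto its closure. The projection inequality and (4.1) give
$$\|u-\bar u\|^2\le(u-v)^\top(u-\bar u)=\eta\sum_i\Big(1-\frac{\phi_i(\bar u)}{\phi_i(u)}\Big)\le m\eta.$$
The points $\bar u$ depend only on $(v,b)$. Hold $(v,b)$ fixed and let $\eta\to0$. The matrices become diagonal, so the multiset of points $\bar u$ equals $(u_\sigma)_{\sigma\in S}$. This gives the bijection for generic $b$. The general case follows by taking limits, since the projection onto $\{Gu\le b\}$ is continuous in $b$.

For (4.4), let $U^0_\ell$ be the matrices for $v=0$ and $b=0$. Their diagonals vanish, so their joint eigenvalues have norm at most $\sqrt{m\eta}$. Thus $\sum_{k=1}^n(U^0_{e_k})^2\preceq m\eta I$. By (4.2), the left side of (4.4) equals $\sum_k\|U^0_{e_k}\sqrt p\|^2$, which proves the bound. ∎

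### 4.3 Smoothness Bounds from the Spectral Gap

Fix $x\in\mathcal X^\circ$. Let $\psi^{(0)},\dots,\psi^{(|S|-1)}$ be an orthonormal joint eigenbasis with eigenvalues $u^{(c)}$, where $u^{(0)}=u^\eta$ and $\psi^{(0)}=\sqrt p$. Define the *gap*
$$\Gamma(x)=\min_{c\ge1}\|u^{(c)}-u^\eta\|>0.$$
Moving the state changes only the diagonal of $U_\ell$. We can therefore use the perturbation series and majorant method for a simple eigenvalue [14, Chapter II]. We apply them to all $n$ matrices together, because two distinct joint eigenvalues may agree in any one coordinate.

**Theorem 4.7.** *Let $x\in\mathcal X^\circ$ and $\|y\|=1$, and put $\beta_c=\sum_\sigma\psi^{(c)}_\sigma\psi^{(0)}_\sigma K_\sigma y$. Then*
$$\partial_y^2u^\eta=2\sum_{c\ge1}\|\beta_c\|^2\,\frac{u^\eta-u^{(c)}}{\|u^\eta-u^{(c)}\|^2},\qquad\sum_{c\ge1}\|\beta_c\|^2=\sum_{\sigma\in S}p_\sigma\|K_\sigma y-\partial_yu^\eta\|^2.\tag{4.5}$$
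*Moreover, for every $k\ge1$,*
$$\|\partial_y^ku^\eta\|\le\frac{(2k-2)!}{(k-1)!}\,\frac{L^k}{\Gamma^{k-1}}.\tag{4.6}$$
*In particular, $\|\partial_y^2u^\eta\|\le2L^2/\Gamma$, and the constant $2$ cannot be improved.*

*Proof.* Define linear maps $\mathcal A,\mathcal D:\mathbb R^S\to\mathbb R^{S\times n}$ by
$$(\mathcal A\xi)\ell=\big(U_\ell(x)-(\ell^\top u^\eta)I\big)\xi,\qquad(\mathcal D\xi)\ell=\mathrm{Diag}(\ell^\top K_\sigma y)\,\xi.$$
Row $\sigma$ of $\mathcal D\xi$ is $\xi_\sigma(K_\sigma y)^\top$, so $\|\mathcal D\xi\|_F\le L\|\xi\|$. By Theorem 4.5,
$$\mathcal A\xi=\sum_{c\ge1}\langle\psi^{(c)},\xi\rangle\,\psi^{(c)}(u^{(c)}-u^\eta)^\top.$$
Thus the columns of $\mathcal A\xi$ are orthogonal to $\psi^{(0)}$, and $\|\mathcal A\xi\|_F\ge\Gamma\|\xi\|$ whenever $\xi\perp\psi^{(0)}$.

Expand $u^\eta(x+ty)=u^\eta+\sum_{k\ge1}\delta_kt^k$. Scale its eigenvector to have inner product $1$ with $\psi^{(0)}$, and expand it as $\sum_{k\ge0}\xi_kt^k$. Then $\xi_0=\psi^{(0)}$, and $\xi_k\perp\psi^{(0)}$ for $k\ge1$. The coefficient of $t^k$ in the eigenvalue equation is
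$$\mathcal A\xi_k+\mathcal D\xi_{k-1}=\sum_{j=0}^{k-1}\xi_j\delta_{k-j}^\top.\tag{4.7}$$
Multiplying on the left by $\psi^{(0)\top}$ gives
$$\delta_k=(\mathcal D\xi_{k-1})^\top\psi^{(0)}.\tag{4.8}$$

*The Hessian.* For $k=1$, (4.8) reads $\delta_1=\beta_0=\sum_\sigma p_\sigma K_\sigma y$, which recovers [1, Lemma 4.6]. Put $\theta_c=\langle\psi^{(c)},\xi_1\rangle$ for $c\ge1$. Multiplying (4.7) with $k=1$ by $\psi^{(c)\top}$ gives $\beta_c=\theta_c(u^\eta-u^{(c)})$. Hence
$$\delta_2=\sum_{c\ge1}\theta_c\beta_c=\sum_{c\ge1}\theta_c^2\,(u^\eta-u^{(c)}),$$
which is the first identity in (4.5). The second follows from Parseval's identity, $\sum_{c\ge0}\|\beta_c\|^2=\sum_\sigma p_\sigma\|K_\sigma y\|^2$.

*All orders.* By (4.8), we have $\|\delta_k\|\le L\|\xi_{k-1}\|$. Projecting the columns of (4.7) onto the orthogonal complement of $\psi^{(0)}$ removes the term $j=0$. Therefore
$$\Gamma\|\xi_k\|\le L\|\xi_{k-1}\|+\sum_{j=1}^{k-1}\|\xi_j\|\|\delta_{k-j}\|\le L\sum_{j=0}^{k-1}\|\xi_j\|\|\xi_{k-1-j}\|.$$
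Induction with the Catalan recursion gives $\|\xi_k\|\le\frac{(2k)!}{k!(k+1)!}(L/\Gamma)^k$. Since $\partial_y^ku^\eta=k!\,\delta_k$, this proves (4.6).

*Sharpness.* Take $n=m=1$, $v=x$, and the constraint $u\le1-x$, so that $L=1$. The eigenvalues are $\frac12\pm\sqrt{(x-\frac12)^2+\eta}$. At $x=\frac12$, we have $\Gamma=2\sqrt\eta$ and $|\partial^2u^\eta|=1/\sqrt\eta=2L^2/\Gamma$. ∎

### 4.4 Lower Bounds on the Gap

We now estimate $\Gamma$ without computing the spectrum. For $\sigma\in S$, let
$$\vartheta(\sigma)=\min_{i\in\sigma}\frac{\|\Pi_{\sigma\setminus i}\,g_i\|}{\|g_i\|},\qquad\vartheta(\emptyset)=1.$$
This is the smallest sine of the angle between one normal in $\sigma$ and the span of the others. When $d=0$, choose $\sigma^\star\in S$ with $u_{\sigma^\star}(x)=u^\star(x)$, and put $\Delta=\min_{\sigma\ne\sigma^\star}\|u_\sigma(x)-u^\star(x)\|$.

**Lemma 4.8.** *Let $x\in\mathcal X^\circ$, and write $\phi=\phi(u^\eta)$.*

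1. *We have $\Gamma\ge\min_i\phi_i/\|g_i\|$.*
2. *If $d=0$, then $|\Gamma-\Delta|\le2\sqrt{m\eta}$.*
3. *If the set $\sigma=\{i:\phi_i\le2\sqrt{m\eta}\,\|g_i\|\}$ belongs to $S$, then $\Gamma\ge\sqrt{2\vartheta(\sigma)\eta}$.*

*Proof.* Part 1 holds because no other joint eigenvalue is strictly feasible. Part 2 follows from Lemma 4.6.

For part 3, rescale the constraints so that $\|g_i\|=1$. This leaves $U_\ell$ unchanged. We use only that $\sigma\in S$ and that $\phi_j>2\sqrt{m\eta}$ for $j\notin\sigma$. These conditions are open in $b$, so by continuity we may assume that $b$ is generic.

Suppose that another stationary point $u'$, with residuals $\phi'$, satisfies $\|h\|^2<2\vartheta(\sigma)\eta$, where $h=u^\eta-u'$. For $j\notin\sigma$, we then have $\phi_j'>(2-\sqrt2)\sqrt{m\eta}$, and hence $0<z_jz_j'<1/m$. By (4.3),
$$\Big\|\sum_{j\in\sigma}z_jz_j'\,(g_j^\top h)\,g_j\Big\|\le2\|h\|.\tag{4.9}$$
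Some residual $\phi_i'$ is negative, and its index must lie in $\sigma$. Since $|g_i^\top h|=\phi_i+|\phi_i'|$, the AM–GM inequality gives $|z_iz_i'|\ge4\eta/(g_i^\top h)^2$. Applying $\Pi_{\sigma\setminus i}$ to the sum in (4.9) leaves only term $i$, so
$$2\|h\|\ge\vartheta(\sigma)\,|z_iz_i'|\,|g_i^\top h|\ge\frac{4\vartheta(\sigma)\eta}{\|h\|}.$$
This contradicts the assumption on $h$. ∎

Part 1 allows a comparison with [1, Theorem 4.8]. For $H=I$, that theorem bounds the Hessian by $C(\|P\|+\|G\|L)^2/\mathrm{res}$, where $C=2\max_\sigma\|G_\sigma^\dagger\|$ and $\mathrm{res}$ is a lower bound on $\min_i\phi_i$. Since $C\ge2/\|g_i\|$ for every $i$,
$$\frac{2L^2}{\Gamma}\le\max_i\frac{2L^2\|g_i\|}{\phi_i}\le\frac{C(\|G\|L)^2}{\min_i\phi_i}.$$
Our bound is therefore never larger. Parts 2 and 3 also improve the dependence on $\eta$.

**Corollary 4.9.** *Let $d=0$ and $\|y\|=1$.*

1. *If $x\in\mathcal X^\circ$ and $\Delta\ge4\sqrt{m\eta}$, then $\|\partial_y^2u^\eta\|\le29L^2m\eta/\Delta^3$.*
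2. *Let $\mathcal X_0\subset\mathcal X^\circ$ be compact. Suppose that the active set of $u^\star(x)$ belongs to $S$ for every $x\in\mathcal X_0$, and let $\vartheta$ be the minimum of $\vartheta(\sigma)$ over these active sets. Then, for all sufficiently small $\eta$ and all $x\in\mathcal X_0$,*
$$\|u^\eta-u^\star\|\le\epsilon:=\sqrt{m\eta},\qquad\|\partial_y^2u^\eta\|\le\sqrt{\frac{2m}{\vartheta}}\;\frac{L^2}{\epsilon}.$$

*Proof.* In part 1, we have $\Gamma\ge\Delta/2$, and $\|u_\sigma-u^\eta\|\ge3\Delta/4$ for $\sigma\ne\sigma^\star$. By (4.4), $1-p_{\sigma^\star}\le16m\eta/(9\Delta^2)$. The variance in (4.5) is at most $4L^2(1-p_{\sigma^\star})$. The claim follows with the constant $256/9<29$.

In part 2, the error bound is Lemma 4.6. For small $\eta$, the constraints whose hyperplanes lie within $3\sqrt{m\eta}$ of $u^\star(x)$ are all active together at some state of $\mathcal X_0$. Otherwise, a convergent sequence of counterexamples with $\eta\to0$ would contradict the continuity of $u^\star$. Since $\vartheta(\cdot)$ does not decrease on passing to subsets, Lemma 4.8(3) gives $\Gamma\ge\sqrt{2\vartheta\eta}$. Now apply Theorem 4.7. ∎

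The order $1/\epsilon$ is optimal at a kink of $u^\star$ [1, Lemma 3.10].

### 4.5 Minimality and Learning Guarantees

The family $S$ can be much larger than the set of pieces of $u^\star$, so one might hope for a smaller representation. We rule this out for generic bounds under the following conditions.

**Assumption 4.10.** The problem data and the vector $\ell$ satisfy:

- (a) No row of $P-GF^\top$ is zero. In other words, every residual of the unconstrained solution depends on the state.
- (b) The vectors $\ell,g_1,\dots,g_m$ cannot be split into two nonempty, mutually orthogonal families.

Condition (a) holds whenever $A$ is invertible and $B$ has full column rank. Indeed, with Riccati matrices $\Sigma_{t+1}\succ0$, the unconstrained solution obeys
$$u_t=-(R_t+B^\top\Sigma_{t+1}B)^{-1}B^\top\Sigma_{t+1}Ax_t,\qquad x_{t+1}=(I+BR_t^{-1}B^\top\Sigma_{t+1})^{-1}Ax_t.$$
The maps $x\mapsto x_t$ and $x\mapsto u_t$ are therefore onto.

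Condition (b) holds for every $\ell\ne0$ if each input coordinate has its own bound and the original matrix $H$ is not block diagonal under any permutation. The normals of these bounds span $\mathbb R^n$, and up to scaling their Gram matrix is $H^{-1}$. In particular, both conditions hold for the double integrator studied in [1].

**Theorem 4.11.** *Fix $\eta>0$, and let Assumption 4.10 hold. For almost every $w\in\mathbb R^m_{>0}$, the polynomial*
$$\chi(x,\mu)=\det\big(\mu I-U_\ell(x)\big)$$
*is irreducible. It divides every polynomial that vanishes on the graph of $\pi=\ell^\top u^\eta$ over a nonempty open subset of $\mathcal X^\circ$. Consequently, a matrix with entries rational in $x$ that has $\pi(x)$ as an eigenvalue on such a set has at least $|S|$ rows.*

We prove the theorem in Appendix A. For the double integrator with $T=10$, the input bounds alone give $|S|\ge3^{10}=59049$. For almost every choice of bounds, its barrier policy has at least this degree. By comparison, [1] counts $261$ explicit pieces at the nominal bounds.

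Irreducibility also shows that local demonstrations carry global information.

**Corollary 4.12.** *Under Assumption 4.10, fix $w$ for which the conclusion of Theorem 4.11 holds. Draw $N\ge\binom{|S|+d_x+1}{d_x+1}$ independent states from any density on $\mathcal X^\circ$, and observe $\pi$ at them exactly. Almost surely, the following hold.*

1. *Up to scaling, $\chi$ is the unique nonzero polynomial of least degree that vanishes on the data.*
2. *The polynomial $\chi$ and one data point determine $\pi$ on all of $\mathcal X^\circ$.*
3. *The polynomial $\chi$ determines the multiset of gains $\{\ell^\top K_\sigma\}_{\sigma\in S}$. If $K_\sigma\ne K_\tau$ whenever $\sigma\sim\tau$, it also determines the multiset of laws $\{\ell^\top u_\sigma\}_{\sigma\in S}$.*

*Proof.* Consider the space of polynomials of degree at most $|S|$ that vanish on the data seen so far. Suppose it contains a polynomial $f$ that is not a multiple of $\chi$. By Theorem 4.11, $f(x,\pi(x))$ is a nonzero analytic function on the connected set $\mathcal X^\circ$. The next sample therefore lowers the dimension of the space almost surely. The initial dimension is at most $N$, which proves part 1.

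Since $\chi$ is irreducible, its discriminant in $\mu$ is nonzero. The first observation is thus almost surely a simple root. It determines $\pi$ locally, and analyticity gives part 2.

The top-degree part of $\chi$ is $\prod_\sigma(\mu-\ell^\top K_\sigma x)$, which gives the gains. Fix one gain $\kappa$, and let $S_\kappa=\{\sigma:\ell^\top K_\sigma=\kappa\}$. The part of $\chi(x,\kappa x+c)$ of top degree in $x$ is
$$\det\big(cI-[U_\ell(0)]_{S_\kappa,S_\kappa}\big)\prod_{\sigma\notin S_\kappa}(\kappa-\ell^\top K_\sigma)x.$$
By Fact 2.1(3), for adjacent sets the columns of $K_\tau-K_\sigma$ are multiples of $a_{\sigma\tau}$. If this difference is nonzero and $\sigma,\tau\in S_\kappa$, then $\ell^\top a_{\sigma\tau}=0$. Under the additional hypothesis, the displayed submatrix is therefore diagonal. The roots in $c$ are the offsets $\ell^\top u_\sigma(0)$. ∎

The density may be supported in a small ball around the origin. Demonstrations of explicit MPC in such a ball reveal only the unconstrained gain.

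## 5 Discussion

Explicit MPC and barrier MPC are described by the same matrices, with the barrier supplying the off-diagonal entries. The Jacobian identity of [1] is the first-order perturbation formula for these matrices, and their spectral gap bounds all higher derivatives. In the imitation guarantees of [1, 4], the smoothness constant of the expert on a convex set of strictly feasible states can be taken to be $2L^2/(\sqrt{\lambda_{\min}(H)}\,\inf\Gamma)$, where $H$ is the original cost matrix.

Because of its size, the representation does not give a faster way to evaluate the controller. Corollary 4.12 is an identifiability statement in exact arithmetic, and it does not identify the regions on which the laws are used. We leave open its stability under noise, as well as the accuracy attainable with small submatrices of $U_\ell$.

## A Technical Results on the Characteristic Polynomial

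Let $W_\ell(b,s)$ be the matrix of Definition 4.1 for $v=0$ and $\sqrt\eta=s$. It is linear in $(b,s)$, and its laws are $u_\sigma=G_\sigma^\dagger b_\sigma$. These linear maps of $b$ have different kernels, so the points $u_\sigma$ are distinct for almost every $b$. For general $v$, (2.3) gives
$$U_\ell=(\ell^\top v)I+W_\ell(b-Gv,\sqrt\eta).\tag{A.1}$$

**Fact A.1** (Noether [16]). *Among complex polynomials of a fixed total degree in a fixed number of variables, the reducible ones are defined by polynomial equations in the coefficients.*

We first show that $\ell$ separates the joint eigenvalues. We then show that they are all analytic continuations of one another along a line of states.

**Lemma A.2.** *Under Assumption 4.10(b), the discriminant of the characteristic polynomial of $W_\ell(b,s)$ is a nonzero polynomial in $(b,s)$.*

*Proof.* Choose a generic $b$ for which the points $u_\sigma$ are distinct, and take $s>0$ small. By Lemma 4.6, the $|S|$ stationary points are pairwise more than $2\sqrt m\,s$ apart. They depend analytically on $b$, and they keep this separation on a small ball $\mathcal B$.

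If the discriminant vanishes identically, then two of these points satisfy $\ell^\top u=\ell^\top u'$ throughout $\mathcal B$. Put $D=\mathrm{Diag}(z_i^2)$ and $J=(I+G^\top DG)^{-1}$, and define $D',J'$ in the same way for $u'$. Differentiating (4.1) gives $\partial u/\partial b=JG^\top D$, so $DGJ\ell=D'GJ'\ell$. Since $J\ell=\ell-G^\top DGJ\ell$, it follows that $J\ell=J'\ell$. Hence
$$(D_i-D_i')\,g_i^\top J\ell=0\qquad\text{for every }i.\tag{A.2}$$

We claim that $g_i^\top J\ell$ does not vanish identically on $\mathcal B$. The derivative of $\phi(u)$ with respect to $b$ is $(I+GG^\top D)^{-1}$, so $D$ ranges over an open set of diagonal matrices. It therefore suffices to show that $g_i^\top(I+G^\top DG)^{-1}\ell$ is a nonzero rational function of $D$.

Join two of the vectors $\ell,g_1,\dots,g_m$ when they are not orthogonal. This graph is connected by assumption. Take a shortest path $g_i,g_{j_1},\dots,g_{j_k},\ell$. In the Neumann series at $D=0$, the coefficient of $D_{j_1}\cdots D_{j_k}$ is $(-1)^k$ times the product of the inner products along this path. No other ordering contributes, since the path is shortest. The coefficient is nonzero, which proves the claim.

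By (A.2) and analyticity, $D=D'$. Thus $\phi_i(u')=\pm\phi_i(u)$ for every $i$. Taking the inner product of (4.3) with $u-u'$ gives
$$\|u-u'\|^2=-\sum_iz_iz_i'\big(\phi_i(u)-\phi_i(u')\big)^2\le4ms^2.$$
This contradicts the separation. ∎

**Lemma A.3.** *Let Assumption 4.10(b) hold, and let $\zeta\in\mathbb R^m$ have no zero entry. There exist $b\in\mathbb R^m$ and $s>0$ for which*
$$f_{b,s}(t,\mu)=\det\big(\mu I-W_\ell(b+t\zeta,s)\big)$$
*is irreducible over $\mathbb C$.*

*Proof.* Write $u_\sigma(t)=G_\sigma^\dagger(b+t\zeta)_\sigma$. We choose $b$ outside finitely many null sets and then take $s$ small. In particular, the points $u_\sigma(0)$ are distinct. By Lemma A.2, we may also assume that $W_\ell(b,s)$ has distinct eigenvalues for all small $s>0$.

*Step 1: every nonempty $\tau\in S$ shares a kink with a smaller set.* Since $\zeta_\tau\ne0$, some $j\in\tau$ has $(M_\tau^{-1}\zeta_\tau)_j\ne0$. Put $\sigma=\tau\setminus j$, and let $r(t)$ be the residual of constraint $j$ at $u_\sigma(t)$. In the basis $(g_i)_{i\in\tau}$, the coefficient of $g_j$ in $u_\tau(t)$ is
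$$\big(M_\tau^{-1}(b+t\zeta)_\tau\big)_j=\frac{r(t)}{\|\Pi_\sigma g_j\|^2},\tag{A.3}$$
by Fact 2.1(3). Hence $r$ is a nonconstant affine function. Let $t^*$ be its zero.

The multipliers of $u_\sigma(t)$ are $\lambda=-M_\sigma^{-1}(b+t\zeta)_\sigma$. Together with its residuals outside $\sigma$, they form a linear coordinate system for the vector $b+t\zeta$. One of these coordinates is $r$, and the linear map $b\mapsto b+t^*\zeta$ is onto the hyperplane $\{r=0\}$. For almost every $b$, all the other coordinates are therefore nonzero at $t^*$.

Give each constraint $i\ne j$ the sign of its coordinate at $t^*$, and give $j$ the positive sign. Since $\tau$ is independent, these residual signs define a nonempty chamber $\mathcal C(t)$ for $t$ near $t^*$. By (A.3) and the KKT conditions, the projection of $0$ onto the closure of $\mathcal C(t)$ is $u_\sigma(t)$ when $r(t)\ge0$, and it is $u_\tau(t)$ when $r(t)\le0$. Fix $\rho>0$ so that this holds for $|t-t^*|\le\rho$, for every $\tau$.

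*Step 2: holomorphic branches.* The set $Z\subset\mathbb C$ of points where two of the $u_\sigma(t)$ coincide is finite and real, and it excludes $0$. Decrease $\rho$ so that the points of $Z\cup\{0\}$ are more than $2\rho$ apart. Let $\Omega$ be a large open disc from which the closed discs of radius $\rho/2$ about $Z$ have been removed. It is connected, and it contains $0$ and all the points $t^*\pm\rho$.

The matrices $W_{\ell'}(b+t\zeta,s)$, for $\ell'\in\mathbb R^n$, commute for real $t$ and hence for complex $t$. Near any point of $\overline\Omega$, choose $\ell'$ for which the values $\ell'^\top u_\sigma(t)$ are distinct. For small $s$, the matrix $W_{\ell'}$ then has simple eigenvalues, with holomorphic eigenvectors close to the coordinate vectors. By commutativity, these are joint eigenvectors.

By compactness of $\overline\Omega$, for small $s$ we can label each joint eigenvalue by the nearest law. This gives single-valued holomorphic functions $\tilde u_\sigma$ on $\Omega$, which converge uniformly to $u_\sigma$ as $s\to0$.

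*Step 3: continuation across the kinks.* Some irreducible factor $h$ of $f_{b,s}$ satisfies $h(t,\ell^\top\tilde u_\emptyset(t))=0$ on $\Omega$. We prove the same identity for every $\tau\in S$ by induction on $|\tau|$.

Take $\sigma$, $t^*$ and $\mathcal C(t)$ from Step 1. The stationary point $u(t)$ of $\mathcal C(t)$ is real analytic on $[t^*-\rho,t^*+\rho]$. By the proof of Lemma 4.6, it lies within $\sqrt m\,s$ of the projection found in Step 1. For small $s$, it therefore equals $\tilde u_\sigma$ near one endpoint and $\tilde u_\tau$ near the other.

By induction, $h(t,\ell^\top u(t))$ vanishes near the first endpoint, and hence on the whole interval. Thus $h(t,\ell^\top\tilde u_\tau(t))$ vanishes near the second endpoint, and hence on $\Omega$.

It follows that $h(0,\cdot)$ has $|S|$ distinct roots. Since $f_{b,s}$ is monic in $\mu$, its factors have constant leading coefficients in $\mu$. Thus $h$ has degree $|S|$ in $\mu$, and it is a scalar multiple of $f_{b,s}$. ∎

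*Proof of Theorem 4.11.* By Assumption 4.10(a), there is a direction $y$ for which $\zeta=(P-GF^\top)y$ has no zero entry. Lemma A.3 gives an irreducible $f_{b,s}$. Since $f_{cb,cs}(ct,c\mu)=c^{|S|}f_{b,s}(t,\mu)$, we may rescale so that $s=\sqrt\eta$.

Each $f_{b,\sqrt\eta}$ has total degree $|S|$, with coefficients polynomial in $b$. By Fact A.1, it is irreducible for all $b$ outside a proper algebraic subset of $\mathbb R^m$.

By (A.1), the restriction of $\chi$ to the line $x=ty$ is
$$\chi(ty,\mu)=f_{w+\eta Gd,\ \sqrt\eta}\big(t,\ \mu-\ell^\top(tF^\top y-\eta d)\big).$$
If $d=0$, the map $w\mapsto w+\eta Gd$ is the identity. For the recentered barrier, its Jacobian is the invertible matrix $I+\eta GG^\top\mathrm{Diag}(w)^{-2}$. In both cases, preimages of null sets are null. The restriction is therefore irreducible for almost every $w$.

Since $\chi$ is monic in $\mu$, a nontrivial factorization of $\chi$ would restrict to a nontrivial factorization on this line. Hence $\chi$ is irreducible.

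Now let $f$ be a nonzero polynomial that vanishes on the graph of $\pi$ over an open set. Its resultant with $\chi$ in the variable $\mu$ vanishes on that set, and hence identically. The two polynomials thus share a factor, so $\chi$ divides $f$. For the last claim of the theorem, take $f$ to be the characteristic polynomial of the given matrix, with denominators cleared. ∎
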